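# A Factorial Number of Neurons Is Necessary to Approximate Generic Invariant Functions With Three-Layered Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bianchini, Gori, and Scarselli made a three-layered network insensitive to the order of the $o$ children of a node by replicating each hidden unit $o!$ times. They asked whether the factorial is necessary for approximating a generic permutation invariant function. We prove that it is, even if the competing three-layered network has no shared weights and is not invariant. Suppose that the best network with shared weights needs $Q$ units before replication. With logistic units, $d$ inputs, and a very mild bound on the weights, almost every function in a natural class of analytic functions asymptotically requires at least $\frac{d}{d+2}\,o!\,Q$ units, in every $L^p$ norm. If the activations can be chosen freely, the ratio tends exactly to $o!$, with no bound on the weights, and this also holds for random functions of finite smoothness. The lower bounds are $o!$ times larger than those given by counting parameters. The results extend to every permutation group.**

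***Index Terms*—Function approximation, invariant networks, lower bounds, ridge functions, weight sharing.**

## I. Introduction

The neighbors of an atom in a molecule, like the regions that form an image, come in no natural order. A recursive network for such data should compute the state of a node by a function that ignores the order of its $o$ children. Bianchini, Gori, and Scarselli [1] achieved this by giving each hidden unit of a three-layered network one replica for every permutation. They proved that the architecture is universal, and left open whether its factorial size is necessary for approximating a generic invariant function.

Since every network must grow as the error $\varepsilon$ decreases, we read this as a question about a ratio. Let $Q$ be the least number of units needed before replication, and let $N$ be the least number needed by an arbitrary three-layered network. Then

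$$Q\le N\le o!\,Q,$$

and the problem is to locate $N$ in this range. Arguments based on dimension or entropy reach only the left end, because invariant functions have $o!$ times fewer degrees of freedom than general ones.

Invariant networks have been widely studied since [1]. Group averaging gives universality for every finite group [2], [3]. Identifiability of the weights [4] forces exactly invariant networks to share them [5], [6], but, as noted in [1], this says nothing about approximation. Pacini *et al.* [7] used differential operators to show that some shallow invariant architectures with few replicas are not universal. Their result does not constrain networks without sharing. Deeper models avoid the replication [8]. Their approximation rates are known up to constants [9], a precision at which the factor $o!$ is invisible.

The closest results in approximation theory have the same limitation. Maiorov [10] found the order of approximation of Sobolev classes by networks with arbitrary activations. Lower bounds of that order also hold for most functions [11], and there are analogous bounds for radial functions [12]. For logistic units, upper bounds are given in [13] and lower bounds in [14]. All these estimates hold up to factors that depend at least on the dimension. The exponential lower bounds of [15], [16] concern particular targets, and do not compare $N$ with $Q$.

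In this paper, we show that $N$ lies at the right end of the range. The architecture of [1] is asymptotically optimal among all three-layered networks: exactly so for free activations, and within a factor $1+2/d$ for logistic ones. The main tool is a lower bound that combines parameter counting with differentiation.

Section II fixes the notation and Section III defines the networks. Section IV explains the method and states the results, and Section V concludes. The Appendix contains the proofs.

## II. Notation

Let $G$ be a group of permutations of the coordinates of $\mathbb R^d$, $d\ge2$, and let
$$Sf(x)=\frac1{|G|}\sum_{g\in G}f(gx).$$
A function is *invariant* if $Sf=f$. In [1], the input consists of $o$ states of dimension $n$ and a label of dimension $m$, so that $d=no+m$ and $|G|=o!$.

The domain $K\subset\mathbb R^d$ is a compact invariant set with nonempty interior. The norm $\|\cdot\|$ is that of $L^p(K)$, for any fixed $1\le p\le\infty$. We write $A\sim B$ if $A/B\to1$, and $A\preceq B$ if $\limsup A/B\le1$. Neither symbol hides a constant.

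Let $H_j$ be the space of homogeneous polynomials of degree $j$, and $H_j^G$ its invariant subspace. Their dimensions are nondecreasing in $j$ and satisfy
$$D_j\sim \frac{j^{d-1}}{(d-1)!},\qquad D_j^G\sim \frac{D_j}{|G|},\tag{1}$$
since all but $O(j^{d-2})$ exponents of degree $j$ have distinct entries. For a polynomial $P$, $|P|$ is the Euclidean norm of its coefficients.

An exponent $\alpha\in\mathbb N^d$ is *leading* if it is the lexicographically largest element of its orbit. We denote by $e_\alpha(x)$ the sum of the distinct monomials in the orbit of $x^\alpha$.

## III. Networks With and Without Shared Weights

A three-layered network $\mathcal N$ with $q$ hidden units computes
$$f_{\mathcal N}(x)=c+\sum_{i=1}^q a_i\,\sigma(w_i\cdot x+b_i).\tag{2}$$
Up to normalization, the network $\mathcal{SN}$ of [1] computes $Sf_{\mathcal N}$. It has the same parameters and $q|G|$ hidden units. We consider one output at a time.

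For an invariant $f$, define
$$N_\sigma(f,\varepsilon)=\min\{q:\ \|f-f_{\mathcal N}\|<\varepsilon\},\qquad Q_\sigma(f,\varepsilon)=\min\{q:\ \|f-Sf_{\mathcal N}\|<\varepsilon\},$$
where $\mathcal N$ ranges over the networks with $q$ units. We use two variants.

- $N_*$ and $Q_*$ are obtained when each unit may have its own continuous activation. Thus $N_*\le N_\sigma$ for every continuous $\sigma$.
- $N_{\log}$ and $Q_{\log}$ are obtained when $\sigma(y)=1/(1+\exp(-y))$ and all the parameters are bounded in absolute value by
$$W(\varepsilon)=\exp\big(\exp\sqrt{\log(1/\varepsilon)}\,\big).$$

The bound $W(\varepsilon)$ eventually exceeds every polynomial or quasi-polynomial function of $1/\varepsilon$. In all cases,
$$Q\le N\le |G|\,Q,\tag{3}$$
because $S$ does not increase the error and $\mathcal{SN}$ is itself a network.

## IV. The Number of Neurons Needed for Invariant Functions

### A. Why the Replicas Cannot Be Removed

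Differentiation preserves the number of units of a network, but it multiplies the degrees of freedom of invariant functions by $|G|$.

*Example 1:* Let $G$ exchange two scalar inputs. The invariant polynomials are those that are even in $x_1-x_2$. Those of degree at most $k$ form a space of dimension about $k^2/4$. Their first derivatives span all the polynomials of degree less than $k$, a space of dimension about $k^2/2$. On the other hand, both first derivatives of $\sigma(w\cdot x+b)$ are multiples of the single function $\sigma'(w\cdot x+b)$. Hence, a fixed set of units that spans the invariant polynomials must have about $k^2/2$ elements, twice the number suggested by counting.

Two obstacles separate this example from a theorem: the units depend on the target, and they only approximate it. We overcome both by a volume argument. If the networks of a given size come close to a nonnegligible set of invariant polynomials, then the tangent space at a *single* network almost contains most of the invariant subspace. That tangent space can then be differentiated as in Example 1.

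Tangent spaces and spaces of derivatives are classical tools for sums of powers, going back to Terracini and Sylvester (see [18]). Bounding variations by Bézout's theorem is standard in tame geometry [19]. Our upper bound starts from Mhaskar's use of small weights [13], and combines it with Draisma's tropical method [20] and real patchworking [21].

### B. Theoretical Results

For $s>0$, let $\mathcal E_s$ be the class of invariant entire functions
$$f=\sum_{\alpha\text{ leading}}c_\alpha e_\alpha,\qquad |c_\alpha|\le\lambda_{|\alpha|},\qquad \lambda_k=(k!)^{-s}.$$
"Almost every" refers to coefficients that are independent and uniform in these intervals. The degree at which the Taylor series reaches accuracy $\varepsilon$ is asymptotically
$$k_\varepsilon=\frac{\log(1/\varepsilon)}{s\log\log(1/\varepsilon)}.$$
All limits below are taken as $\varepsilon\to0$.

*Theorem 1:* For almost every $f\in\mathcal E_s$,
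$$\frac{1}{d+2}\,\frac{k_\varepsilon^d}{d!}\ \preceq\ N_{\log}(f,\varepsilon)\ \le\ |G|\,Q_{\log}(f,\varepsilon)\ \preceq\ \frac1d\,\frac{k_\varepsilon^d}{d!}.$$
In particular,
$$\liminf\frac{N_{\log}(f,\varepsilon)}{Q_{\log}(f,\varepsilon)}\ge\frac{d}{d+2}\,|G|.$$

In the setting of [1], the last bound is at least $(1-2/o)\,o!$. The remaining gap disappears when the activations are free.

*Theorem 2:* For almost every $f\in\mathcal E_s$,
$$N_*(f,\varepsilon)\sim|G|\,Q_*(f,\varepsilon)\sim\frac{k_\varepsilon^{d-1}}{(d-1)!}.$$

Analyticity is not essential. Let $K$ be the unit ball and $p=2$. Let $O_j$ be the space of polynomials of degree at most $j$ that are orthogonal to those of degree less than $j$. For $r>0$, let $f=\sum_{j\ge1}f_j$, where the $f_j$ are independent, centered, isotropic Gaussian vectors in the invariant parts of the $O_j$, with $\mathbb E\|f_j\|^2=j^{-2r-1}$. Polynomials of degree $k$ approximate this function with error of order $k^{-r}$, which corresponds to smoothness $r$.

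*Theorem 3:* For this random function, almost surely,
$$N_*(f,\varepsilon)\sim|G|\,Q_*(f,\varepsilon)\sim\frac1{(d-1)!}\Big(\frac{c_r}{\varepsilon^2}\Big)^{\frac{d-1}{2r}},\qquad c_r=\frac{d-1}{2r(2r+d-1)}.$$

There is a smooth, strictly increasing sigmoid with which $q+d+1$ units approximate any $q$ free units arbitrarily well on a ball [17, Sec. 6]. Theorems 2 and 3 therefore also hold for that single activation.

Finally, a weaker conclusion holds for every universal activation, including ReLU, when "generic" is understood in the sense of Baire.

*Theorem 4:* Let $\sigma$ be continuous and not a polynomial. For a residual set of continuous invariant functions on $K$, with the uniform topology,
$$\limsup\frac{N_*(f,\varepsilon)}{Q_\sigma(f,\varepsilon)}=\limsup\frac{N_\sigma(f,\varepsilon)}{Q_\sigma(f,\varepsilon)}=|G|.$$

### C. Some Remarks

The estimates of $N$ in Theorems 1–3 do not depend on $G$, which may be trivial. Thus, a typical invariant target needs essentially as many units as a typical target with no symmetry. Weight sharing attains this number, is exactly invariant, and divides the number of independent units by $|G|$. For the group of cyclic translations, $\mathcal{SN}$ is a convolutional layer with full-width filters followed by average pooling. The theorems therefore also cover this case of the extension to convolutional networks suggested in [1].

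The method has an algebraic consequence. Suppose that a generic complex invariant form of degree $k$ is a sum of $N$ powers of linear forms. By generic smoothness, the tangent space at some decomposition contains $H_k^G$. Lemmas 1 and 2 below then give $Nd\ge D_{k-|G|+1}$. As $k\to\infty$, this lower bound matches the rank $\lceil D_k/d\rceil$ of a generic form without symmetry [22]. Sylvester's bound for a single form gives at most $D_{\lfloor k/2\rfloor}\sim2^{1-d}D_k$. Generic symmetric forms of degrees three to five were studied in [23].

The scope of the results should be kept in mind. They are asymptotic in $\varepsilon$ for fixed $G$, and we give no explicit threshold. They concern one hidden layer and a domain with interior. They do not bound the size of a whole recursive network on graphs with finitely many labels, where the designer chooses the encoding of the states and can combine them by summation [24].

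## V. Conclusion

The factorial replication introduced in [1] is necessary for three-layered networks. For generic invariant targets, giving up both weight sharing and exact invariance saves a vanishing fraction of the units with free activations, and asymptotically at most a fraction $2/(d+2)$ with logistic ones.

Three questions remain open for logistic units: the exact constant in Theorem 1, the removal of the bound $W(\varepsilon)$, and the case of finite smoothness.

## Appendix

### A. Preliminary Lemmas

The letter $C$ denotes constants, possibly different, that do not depend on $k$ or $\varepsilon$. Put $t=|G|-1$, and let $\beta$ range over the multi-indices with $|\beta|=t$. For $J\subset\{0,\dots,k\}$, let
$$\mathcal P_J=\bigoplus_{j\in J}H_j,\qquad \mathcal V_J=\bigoplus_{j\in J}H_j^G,\qquad J'=\{j-t:\ j\in J,\ j\ge t\}.$$

*Lemma 1:* There are linear maps $R_\beta:\mathcal P_{J'}\to\mathcal V_J$, of norm at most $C^k$, such that $\sum_\beta\partial^\beta R_\beta P=P$ for all $P\in\mathcal P_{J'}$.

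*Proof:* No $g\ne1$ is a scalar matrix. We can therefore choose indices $i,l$, depending on $g$, such that $(gx)_ix_l-(gx)_lx_i\not\equiv0$. Define
$$\Lambda(x,y)=\prod_{g\ne1}\big((gx)_iy_l-(gx)_ly_i\big)=\sum_\beta\Lambda_\beta(x)y^\beta .$$
Then $\Lambda(x,gx)=0$ for $g\ne1$, while $\Lambda(x,x)\not\equiv0$. For every polynomial $P$,
$$\Lambda(x,x)P(x)=\sum_g\Lambda(x,gx)P(gx)=|G|\sum_\beta\Lambda_\beta(x)\,S(x^\beta P)(x).$$
By Gelfond's inequality [25, Sec. 1.6], multiplication by a fixed nonzero polynomial changes the norm of a polynomial of degree at most $k$ by a factor between $C^{-k}$ and $C^k$. Hence, the map $P\mapsto(S(x^\beta P))_\beta$, from $H_{j-t}$ to a product of copies of $H_j^G$, is bounded below by $C^{-k}$.

Now use the inner product in which the monomials are orthogonal and $x^\alpha$ has squared norm $\alpha!$. On $H_j$, its norm equals $\sqrt{j!}\,|\cdot|$ within a factor $d^{j/2}$, so the lower bound persists. In this inner product, $S$ is self-adjoint and multiplication by $x^\beta$ is adjoint to $\partial^\beta$. The adjoint of our map is thus $(P_\beta)\mapsto\sum_\beta\partial^\beta P_\beta$. It has a right inverse of norm at most $C^k$, in either norm. Take the direct sum over $j$. □

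A *family of units with $\nu$ parameters* is a polynomial map $\varphi:\mathbb R\times\mathbb R^{\nu-1}\to\mathcal P_J$ of the form
$$\varphi(a,z)(x)=a\,\pi_z(u(z)\cdot x),$$
where the vector $u(z)$ and the coefficients of the univariate polynomial $\pi_z$ are smooth in $z$.

*Lemma 2:* Let $F(\theta)=\sum_{i=1}^N\varphi_i(\theta_i)$, where each $\varphi_i$ is a family with $\nu$ parameters. For every $\theta$, the polynomials $\partial^\beta P$ with $P\in\operatorname{Im}DF(\theta)$ span a space of dimension at most $N\nu$.

*Proof:* We have $\partial^\beta\varphi(a,z)=a\,u(z)^\beta\psi(z)$, where $\psi(z)=\pi_z^{(t)}(u(z)\cdot x)$ does not depend on $\beta$. The derivatives of this expression with respect to the parameters lie in the span of $\psi$ and the $\nu-1$ polynomials $\partial\psi/\partial z_l$. □

The next lemma turns approximation into tangency. The number of variables may be much larger than $\dim V$, and their size is unrestricted.

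*Lemma 3:* Let $F$ be a polynomial map into $\mathbb R^M$, with at most $M$ variables and degree at most $\Delta$, where $\Delta\ge2$. Let $V\subset\mathbb R^M$ be a subspace, and let $0<\eta<1$. Suppose that, in some unit cube of $V$, the points at distance less than $\eta$ from the image of $F$ have volume at least $\Delta^{-M}$. Then there are a point $\theta$ and a subspace $V'\subset V$ such that
$$\dim V-\dim V'\le\frac{18M\log\Delta}{\log(1/\eta)},\qquad \operatorname{dist}\big(\xi,\operatorname{Im}DF(\theta)\big)\le2\sqrt\eta\,|\xi|\quad(\xi\in V').$$

*Proof:* Let $\mu=\dim V$, and use orthonormal coordinates on $V$ aligned with the cube. Let $E$ be the set of points $v$ of the cube such that $|F(\theta)-v|<\eta$ for some $|\theta|\le R$. Choose $R$ so large that $E$ has volume at least $\Delta^{-M}/2$.

Put $\omega=\eta^2/(R+1)^2$. For $|\theta_*|\le1$, consider the function
$$\theta\mapsto|F(\theta)-v|^2+\omega|\theta-\theta_*|^2 .$$
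It attains its minimum, which is less than $2\eta^2$ when $v\in E$. Its critical points solve
$$\Gamma(v,\theta):=DF(\theta)^{T}(F(\theta)-v)+\omega\theta=\omega\theta_* .\tag{4}$$
By the theorems of Sard and Fubini, we can fix $\theta_*$ so that $\omega\theta_*$ is a regular value of $\Gamma(v,\cdot)$ for almost every $v$.

Let $\mathcal M$ be the set of solutions $(v,\theta)$ of (4) such that $v$ is in the open cube, $\partial_\theta\Gamma$ is invertible, and $|F(\theta)-v|<2\eta$. This is a manifold on which $v$ is a local coordinate. Its projection covers almost all of $E$, so its measure with respect to $dv$ is at least $\Delta^{-M}/2$. On $\mathcal M$, put
$$y=\frac{F(\theta)-v}{2\eta}\in(-1,1)^M,\qquad Y=\frac{\partial y}{\partial v}.$$

Any $\mu$ of the $\mu+M$ coordinates of $(v,y)$ define a map $\chi$ from $\mathcal M$ to a box of volume at most $2^\mu$. A regular point of $\chi$ in a given fiber is a nondegenerate solution of the square system formed by (4) and $\chi=\text{const}$. This system has at most $2M$ equations, of degree at most $2\Delta$. By Bézout's theorem, a fiber contains at most $(2\Delta)^{2M}$ regular points. The area formula gives
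$$\int_{\mathcal M}\Big|\det\frac{\partial\chi}{\partial v}\Big|\,dv\le2^M(2\Delta)^{2M}.$$

There are at most $2^{2M}$ choices of $\chi$. By the Cauchy–Binet formula, $\det(I+Y^TY)^{1/2}$ is at most the sum of their absolute Jacobians. Consequently, at some point of $\mathcal M$,
$$\det(I+Y^TY)^{1/2}\le 2\Delta^M\,2^{3M}(2\Delta)^{2M}\le\Delta^{9M}.$$
At that point, at most $18M\log\Delta/\log(1/\eta)$ singular values of $Y$ exceed $\eta^{-1/2}$. Let $V'$ be spanned by the right singular vectors of the remaining ones. For $\xi\in V'$,
$$\Big|DF(\theta)\frac{\partial\theta}{\partial v}\xi-\xi\Big|=2\eta|Y\xi|\le2\sqrt\eta\,|\xi|. \qquad\square$$

To pass from functions to polynomials, fix a ball in $K$, with center $x_0$ and radius $r_0$, and put $y=(x-x_0)/r_0$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $k$, for the weight $(1-|y|^2)^{(d-1)/2}$ on this ball. On these polynomials, the coefficient norm, the weighted $L^2$ norm, and the supremum norm on the ball agree within factors $C^k$. Expanding in an orthonormal basis therefore gives
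$$|\Pi h|\le C^k\|h\|.\tag{5}$$

For a unit vector $u$, write $y=\xi u+\sqrt{1-\xi^2}\,y'$, with $y'\perp u$. Under our weight, $\xi$ has density proportional to $(1-\xi^2)^{d-1}$, and $y'$ is symmetric and independent of $\xi$. So the conditional mean, given $\xi$, of a polynomial of degree at most $k$ is a polynomial of degree at most $k$ in $\xi$. It follows that
$$\Pi\big[h(u\cdot y)\big]=\bar h(u\cdot y),\tag{6}$$
where $\bar h$ is the univariate projection of $h$ for the weight $(1-\xi^2)^{d-1}$.

Let $\Pi_J$ be $\Pi$ followed by the deletion of the monomials in $x$ whose degree is not in $J$.

*Lemma 4:* Fix $0<\delta<1$ and positive integers $\nu$ and $L$. Let $J=\{0,\dots,k\}$ or $J=\{k-L+1,\dots,k\}$, and put $M=\dim\mathcal P_J$. For each $k$, fix at most $C^k$ families of units with $\nu$ parameters and degree at most $C^k$. Then, for almost every $f\in\mathcal E_s$ and all large $k$, no sum of at most $(1-\delta)M/\nu$ members of these families is at distance less than $\lambda_k^{1+\delta}$ from $\Pi_Jf$.

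*Proof:* Let $\Delta_0=C^k$ be the bound in the statement. Condition on the coefficients of $f$ whose degree is not in $J$. Then $\Pi_Jf=P_0+v$, where $P_0$ is fixed and $v$ is uniform in a rectangular box of $\mathcal V_J$ with edges of length at least $\lambda_k$. Cover the box by cubes of side $\lambda_k$, of total volume at most $2^M$ times its own.

Since amplitudes may vanish, it suffices to consider $N=\lfloor(1-\delta)M/\nu\rfloor$ units. Fix their families, which can be done in at most $\Delta_0^M$ ways, and let $F$ be their sum. We claim that, for large $k$, the points $v$ for which $P_0+v$ is within $\lambda_k^{1+\delta}$ of the image of $F$ occupy a fraction less than $(4\Delta_0)^{-M}$ of each cube.

Otherwise, apply Lemma 3 to $(F-P_0)/\lambda_k$, with $\Delta=4\Delta_0$ and $\eta=\lambda_k^\delta$. Since $\log(1/\eta)\sim\delta sk\log k$, we obtain a point $\theta$ and a subspace $V'\subset\mathcal V_J$ of codimension at most $CM/\log k$. The space
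$$U=\{P\in\mathcal P_{J'}:\ R_\beta P\in V'\text{ for all }\beta\}$$
then has dimension at least $\dim\mathcal P_{J'}-CM/\log k$, which is asymptotic to $M$.

Let $T$ be the span in Lemma 2. By Lemma 1, every nonzero $P\in U$ satisfies
$$\operatorname{dist}(P,T)\le C^k\sqrt\eta\,|P|<|P|.$$
Hence $U\cap T^\perp=\{0\}$, and $\dim U\le N\nu\le(1-\delta)M$. This is a contradiction for all $k$ beyond a threshold independent of $P_0$, the cube, and the families.

The probability that the conclusion fails at $k$ is therefore at most $2^M\Delta_0^M(4\Delta_0)^{-M}=2^{-M}$. Since $M\ge k$, the Borel–Cantelli lemma applies. □

### B. Proof of Theorem 1

*Lower bound:* Fix $\delta$, and let $k$ be the largest integer with $\lambda_k^{1+2\delta}\ge\varepsilon$. Then $k\sim k_\varepsilon/(1+2\delta)$ and $\log(1/\varepsilon)=O(k\log k)$. In particular, $W(\varepsilon)\le\exp(2^k)$ for small $\varepsilon$. Take $J=\{0,\dots,k\}$, so that $M\sim k^d/d!$. Suppose that an admissible network with $N\le M$ units has error less than $\varepsilon$.

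Put $B=2^{k+1}$. Let $\sigma_k$ equal $0$ to the left of $-B$, equal $1$ to the right of $B$, and be a polynomial of degree $O(B^2)$ in between, with $|\sigma-\sigma_k|\le\exp(-B)$ everywhere. Such a polynomial exists by Bernstein's approximation theorem, since $\sigma$ is analytic and bounded in the strip $|\operatorname{Im}y|\le\pi/2$. Replacing $\sigma$ by $\sigma_k$ changes the network by at most $M\exp(-2^k)$ pointwise, so the error stays below $2\varepsilon$.

A unit with $w\ne0$ now has the form $a\,\sigma_k(\rho\,u\cdot y+b)$, with $|u|=1$ and $\rho\ne0$. After changing the signs of $u$ and $\rho$ if necessary, we can write
$$u=\frac{(2\zeta,\,1-|\zeta|^2)}{1+|\zeta|^2},\qquad\zeta\in\mathbb R^{d-1}.$$
By (6), the projection of the unit is $a$ times a polynomial in $u\cdot y$, whose coefficients are fixed linear combinations of the moments
$$\int_{-1}^1\xi^j(1-\xi^2)^{d-1}\sigma_k(\rho\xi+b)\,d\xi,\qquad j\le k.$$

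Distinguish a bounded number of cases, according to the sign of $\rho$ and the positions of the breakpoints $(\pm B-b)/\rho$ relative to $\pm1$. In each case, the moments are polynomials in $(\rho,b)$ divided by a common power of $\rho$, and all degrees are at most $C^k$. Absorb this denominator and the denominator $(1+|\zeta|^2)^k$ into $a$. Each case then yields a polynomial formula in $(a,\zeta,\rho,b)$. Extended to all values of these variables, it is a family of units with $\nu=d+2$ parameters. Constant units and the output bias belong to the further family $\varphi=a$.

By (5), the projected network is a sum of $N+1$ members of these families, at distance at most $2C^k\varepsilon<\lambda_k^{1+\delta}$ from $\Pi f$. Lemma 4 gives $N+1>(1-\delta)M/(d+2)$. Letting $\delta\to0$ along a sequence proves the lower bound.

*Upper bound:* Let $k$ now be the least integer with $\lambda_k^{1-\delta}\le\varepsilon$, so that $k\sim k_\varepsilon/(1-\delta)$. The Taylor polynomial of degree $k$ of any $f\in\mathcal E_s$ has error at most $C^k\lambda_k<\varepsilon/2$. Let $A$ be the set of leading exponents of degree at most $k$. By (1), $|A|\sim k^d/(d!\,|G|)$.

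Call a quantity *moderate* if its absolute value is at most $\exp(k^C)$. Then $1/\varepsilon$ is moderate, and moderate quantities are eventually smaller than $W(\varepsilon)$. Fix $L\ge1$. We claim that, for every $v\in\mathbb R^A$, the system
$$\sum_{i=1}^q a_i\,e_\alpha(w_i)=v_\alpha\qquad(\alpha\in A)\tag{7}$$
has a real solution with $q\preceq(1+1/L)|A|/d$, $|w_i|\le B_k$, and $|a_i|\le B_k|v|$. Here $B_k$ is moderate and independent of $v$. Steps 1)–3) prove the claim, and step 4) builds the network.

1) *A tiling of the exponents.* For $\alpha\in\mathbb Z^d$, put $\hat\alpha=(0,\alpha_2,\dots,\alpha_d)$. For $j\in\mathbb Z$ and $c\in\mathbb Z^d$ with zero sum, define the affine function
$$\ell_{j,c}(\alpha)=j\Big(\alpha_1+\frac12\Big)-\frac{Lj(j+1)}2+\sum_{i=1}^d\Big[c_i\Big(\hat\alpha_i-\frac i{2d}\Big)-\frac{c_i^2}2\Big].$$
Its values are multiples of $1/(2d)$. For fixed $\alpha$, the unique maximizing $j$ is $\lfloor\alpha_1/L\rfloor$.

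To maximize over $c$, put $\phi_i=\hat\alpha_i-i/(2d)-c_i$. Adding a zero-sum integer vector $c'$ to $c$ changes the value by $c'\cdot\phi-|c'|^2/2$. At a maximum, we thus have $|\phi_i-\phi_l|\le1$, and strictly so, since these differences are not integers for $i\ne l$. Conversely, if all the differences are less than $1$, then $c'\cdot\phi<\frac12\sum_i|c_i'|\le|c'|^2/2$ for $c'\ne0$.

The maximizer is therefore unique. It is characterized by the condition that $\hat\alpha-c$ has the form $(0,\dots,0,1,\dots,1)$, up to adding a constant vector. So the sets of points with a common maximizer $(j,c)$, which we call *cells*, are translates of one another and tile $\mathbb Z^d$. Each is the product of $\{Lj,\dots,Lj+L-1\}$ with $d$ affinely independent points of $\mathbb Z^{d-1}$.

Keep only the cells that meet $A$. Whether an exponent is leading depends only on the relative order of its entries. Hence all but $O(k^{d-1})$ of these cells are contained in $A$. Assign $L+1$ units to each cell. Since a cell has $dL$ points, this gives the stated value of $q$.

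2) *Decoupling the equations.* For the cells that were kept, $\ell_{j,c}=O(k^2)$ on the exponents of degree at most $k$. Add $\sum_lk^{3(d+1-l)}\alpha_l$ to each of these functions, and write the result for a cell $X$ as $\ell_X(\alpha)=h_X+\gamma_X\cdot\alpha$. The added term increases by at least $k^3/2$ when such an exponent increases lexicographically. So, for large $k$, if $\alpha\in A\cap X$ and $\alpha'$ is in the orbit of $\alpha$, then
$$\ell_{X'}(\alpha')\le\ell_X(\alpha)-\frac1{2d}\qquad\text{whenever }(X',\alpha')\ne(X,\alpha).$$

Let $z>1$. For the units of $X$, substitute $a_i=z^{h_X}\tilde a_i$ and $w_{i,l}=z^{\gamma_{X,l}}\tilde w_{i,l}$. For $\alpha\in A\cap X$, the left side of (7), divided by $z^{\ell_X(\alpha)}$, becomes
$$\Phi_\alpha=\sum_{i\text{ assigned to }X}\tilde a_i\tilde w_i^\alpha+\text{remainder}.\tag{8}$$
The remainder is a polynomial of degree at most $k+1$, with $k^{O(1)}$ terms and coefficients at most $z^{-1/(2d)}$.

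3) *A nondegenerate zero.* In the cell with maximizer $(j,c)$, take
$$\tilde w_i=(i+1,1,\dots,1),\qquad\tilde a_i=(-1)^i\binom Li(i+1)^{-Lj},\qquad i=0,\dots,L.$$
The main term of (8) vanishes, because it is an $L$th difference of a polynomial of degree $\alpha_1-Lj<L$. Its derivatives with respect to $\tilde a_i$ and to $\tilde w_{i,l}$, $l\ge2$, are
$$(i+1)^{\alpha_1}\qquad\text{and}\qquad\tilde a_i(i+1)^{\alpha_1}\alpha_l .$$
By the Vandermonde determinant and affine independence, these functions of $\alpha$ span all functions on the cell. Their values are moderate integers. By Cramer's rule, the Jacobian $\mathcal J$ of the main terms has a right inverse with norm at most a moderate $B_1$.

The second derivatives of the main terms are moderate near this point. We can thus choose a radius $\rho\le1$ with $1/\rho$ moderate, and then a moderate $z$, so that two conditions hold. First, $D\Phi$ is within $1/(2B_1)$ of $\mathcal J$ on the ball of radius $\rho$. Second, $|\Phi|\le\rho/(4B_1)$ at its center. By the contraction principle, the image of the ball contains the ball of radius $\rho/(4B_1)$ around $0$.

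All the exponents of $z$ are bounded by $k^C$. Undoing the substitution and rescaling the $a_i$ proves the claim.

4) *The network.* If $n_\alpha$ is the size of the orbit of $\alpha$, then
$$S\exp(w\cdot x)=\sum_{\alpha\text{ leading}}\frac{e_\alpha(w)\,e_\alpha(x)}{n_\alpha\,\alpha!}.$$
For $0<\tau<1$, solve (7) with $v_\alpha=\tau^{-|\alpha|}n_\alpha\,\alpha!\,c_\alpha$. Then $\sum_ia_i\,S\exp(\tau w_i\cdot x)$ has the same Taylor polynomial of degree $k$ as $f$.

The $a_i$ are at most $\tau^{-k}$ times a moderate number. Once $|\tau w_i\cdot x|\le1$ on $K$, the Taylor remainder is therefore at most $\tau$ times a moderate number independent of $\tau$. A moderate $1/\tau$ makes its norm less than $\varepsilon/4$. Finally,
$$|\exp(y)-\exp(b)\,\sigma(y-b)|\le\exp(2y-b).$$
With $\exp(b)$ moderate, each exponential can be replaced by one logistic unit, at a total cost less than $\varepsilon/4$.

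All the parameters are moderate, so $Q_{\log}\le q$. Let $L\to\infty$ and $\delta\to0$. □

### C. Proof of Theorem 2

Choose $k$ as in the lower bound of Theorem 1, and take $J=\{k-L+1,\dots,k\}$. By (6), whatever its activation and weights, a unit is mapped by $\Pi_J$ to a polynomial $a\sum_{j\in J}z_j(u\cdot x)^j$. These polynomials form one family, with $\nu=L+d+1$ parameters and degree at most $k+2$. Constants are mapped to $0$.

Since $M\sim LD_k$, inequality (5) and Lemma 4 give
$$(1-\delta)\frac{L}{L+d+1}D_k\preceq N_*(f,\varepsilon).$$
Letting $L\to\infty$ and $\delta\to0$ along sequences yields $k_\varepsilon^{d-1}/(d-1)!\preceq N_*$.

Now choose $k$ as in the upper bound of Theorem 1. The powers $(u\cdot x)^j$ span $H_j$, so their averages span $H_j^G$. Hence, for $D_k^G$ generic vectors $u_i$, the polynomials $S(u_i\cdot x)^j$ span $H_j^G$ for every $j\le k$. With polynomial activations in these directions, a shared network realizes the Taylor polynomial of $f$. Thus $Q_*\le D_k^G$. Letting $\delta\to0$ and using (1) and (3) completes the proof. □

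### D. Proof of Theorem 3

Give $H_j$ the inner product of $L^2$ of the unit sphere, with the uniform probability measure. Its reproducing kernel is the Gegenbauer polynomial $Z_j(u,v)=C_j^{d/2}(u\cdot v)$, and $Z_j(u,u)=D_j$. We use three facts from [26], for unit vectors $u$ and $v$.

- The component in $O_j$ of any function of $u\cdot x$ is a multiple of $C_j^{d/2}(u\cdot x)$.
- The polynomials $C_j^{d/2}(u\cdot x)$ span $O_j$.
- The inner product on the ball of $C_j^{d/2}(u\cdot x)$ and $C_j^{d/2}(v\cdot x)$ is a positive constant times $Z_j(u,v)$.

There is therefore an isometry $O_j\to H_j$ that commutes with $G$ and sends $C_j^{d/2}(u\cdot x)$ to a multiple of $Z_j(u,\cdot)$. Let $F_j$ be the image of $j^{r+1/2}f_j$. It is Gaussian, with covariance $S/D_j^G$.

For a finite set $X$ of directions, let $I_j\subset H_j$ consist of the polynomials that vanish on $X$. Let $E_j^X$ be the orthogonal projection onto $I_j$. Since $I_j^\perp$ is spanned by the $Z_j(u,\cdot)$ with $u\in X$, any network with these directions has squared error at least
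$$\sum_jj^{-2r-1}\|E_j^XF_j\|^2.\tag{9}$$
Note also that
$$\int_\kappa^\infty y^{-2r-1}\big(1-(\kappa/y)^{d-1}\big)\,dy=c_r\kappa^{-2r}.\tag{10}$$

*Upper bound:* For each integer $\kappa$, fix $D_\kappa^G$ generic directions $u_i$. The vectors $SZ_j(u_i,\cdot)$ then have maximal rank in $H_j^G$ for every $j$. The infimum of the squared errors of the shared networks with these directions is
$$\sum_{j>\kappa}j^{-2r-1}\chi_j/D_j^G,$$
where the $\chi_j$ are independent chi-square variables with $D_j^G-D_\kappa^G$ degrees of freedom. By (1) and (10), its mean is asymptotic to $c_r\kappa^{-2r}$. Its variance is $O(\kappa^{-4r-d})$. Since $d\ge2$, Chebyshev's inequality and the Borel–Cantelli lemma show that it is almost surely asymptotic to $c_r\kappa^{-2r}$.

*Lower bound:* Fix $0<\delta<1$, and put $k_i=\lfloor(1+\delta)^i\rfloor$. For large $i$, let $k=k_i$, and let $B_i$ be the set of integers in $(k_{i+1},k_{i+2}]$. For $j\in B_i$, put $l=j-k$, so that $l\ge\delta k/2$.

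Let $(q_a)$ be an orthonormal basis of $H_l$, divided by $\sqrt{D_l}$. Then
$$\bar Z_l(x,y):=Z_l(x,y)/D_l=\sum_aq_a(x)q_a(y),\qquad\sum_aq_a^2=1$$
on the sphere. Let $A_j$ be the integral operator with kernel $F_j(x)F_j(y)\bar Z_l(x,y)$, compressed to $H_k$.

Let $P$ range over an orthonormal basis of $I_k$. Since $q_aP\in I_j$, Bessel's inequality gives
$$\operatorname{tr}(E_k^XA_j)=\sum_{a,P}\langle q_aP,E_j^XF_j\rangle^2\le\sum_a\|q_aE_j^XF_j\|^2=\|E_j^XF_j\|^2.\tag{11}$$
The operator $A_j$ does not depend on $X$, which will make our estimates uniform in the directions.

Let $Z^X$ be the reproducing kernel of $I_k$, so that $|Z^X|\le D_k$. The covariance of $F_j$ gives
$$\operatorname{tr}(E_k^X\,\mathbb EA_j)=\frac1{|G|D_j^G}\sum_g\int Z^X(gx,x)\,\bar Z_l(gx,x)\,dx.\tag{12}$$
For $g=1$, the integral equals $\dim I_k\ge(D_k-|X|)_+$. For $g\ne1$, its absolute value is at most $D_k\int|\bar Z_l(gx,x)|\,dx$. This last integral tends to zero by dominated convergence. Indeed, $|\bar Z_l|\le1$, the normalized Gegenbauer polynomials tend to zero on $(-1,1)$, and $gx\ne\pm x$ almost everywhere.

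Next, $\mathbb EF_j(x)^2\le D_j/D_j^G\le C$ and $\iint\bar Z_l^2=1/D_l$. The fourth moments of a Gaussian therefore bound the Hilbert–Schmidt norm by $\mathbb E\|A_j\|_{HS}^2\le C/D_l\le C/D_k$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\sup_X\Big|\operatorname{tr}\Big(E_k^X\sum_{j\in B_i}(A_j-\mathbb EA_j)\Big)\Big|^2\le D_k\sum_{j\in B_i}\mathbb E\|A_j\|_{HS}^2\le C|B_i|.$$
So the probability that this trace exceeds $\delta|B_i|$ in absolute value for some $X$ is at most $C/|B_i|$, which is summable in $i$. Combining this with (11) and (12), almost surely, for all large $i$ and all $X$,
$$\frac1{|B_i|}\sum_{j\in B_i}\|E_j^XF_j\|^2\ge(1+\delta)^{-2d}\Big(1-\frac{|X|}{D_{k_i}}\Big)_+-2\delta .$$

Suppose that $|X|\le D_\kappa$. Insert this estimate into (9) for the blocks with $k_i\ge\kappa$, using $j^{-2r-1}\ge k_{i+2}^{-2r-1}$. Comparison with the integral (10) shows that, for large $\kappa$, the squared error is at least $(c_r-C'\delta)\kappa^{-2r}$, where $C'$ depends only on $d$ and $r$.

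Let $\delta\to0$ along a sequence, and fix $0<\gamma<1$. For small $\varepsilon$, the lower bound gives $N_*>D_\kappa$ when $\kappa\sim(1-\gamma)(c_r/\varepsilon^2)^{1/(2r)}$. The upper bound gives $Q_*\le D_\kappa^G$ when $\kappa\sim(1+\gamma)(c_r/\varepsilon^2)^{1/(2r)}$. The theorem follows from (1) and (3). □

### E. Proof of Theorem 4

For $j\ge1$, let $r_j(h)$ be the dimension of the span of the distributional derivatives of order $j$ of $h$ in the interior of $K$. This function is lower semicontinuous on $L^1(K)$. For a network with $N$ units and arbitrary activations, it is at most $N$.

Shared networks with activation $\sigma$ are uniformly dense in the continuous invariant functions, by [17, Th. 3.1] and averaging. Take one, with $q_0$ units before replication. Choose an interior point $x_0$ of $K$, and a real $y_0$ in no neighborhood of which $\sigma$ is a polynomial.

Add $q_1$ units, with arbitrarily small nonzero amplitudes and with $w_i\cdot x_0+b_i=y_0$. Choose the $w_i$ generically, so that the $q_1|G|$ lines $\mathbb R\,gw_i$ differ from one another and from those already present. Let $h$ be the function computed by the resulting shared network.

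Suppose that $P\in H_j$ and $P(\partial)h=0$. Fix $g$ and $i$. For each other line, differentiate once more along a vector orthogonal to that line but not to $gw_i$. We obtain
$$P(gw_i)\,\sigma^{(j')}(gw_i\cdot x+b_i)=0$$
near $gx_0$, in the sense of distributions, for some $j'$. By the choice of $y_0$, it follows that $P(gw_i)=0$. For large $j$, these conditions on $P$ are independent, so $r_j(h)\ge q_1|G|$.

Thus $h$ is at positive distance from the networks with fewer than $q_1|G|$ units. For every sufficiently small $\varepsilon$, all the invariant $f$ in some uniform neighborhood of $h$ satisfy
$$N_*(f,\varepsilon)\ge q_1|G|,\qquad Q_\sigma(f,\varepsilon)\le q_0+q_1.$$

For a positive integer $l$, consider the functions $f$ such that $N_*(f,\varepsilon)>(|G|-1/l)\,Q_\sigma(f,\varepsilon)$ for some $\varepsilon<1/l$. Since $q_1$ is arbitrary, they contain a dense open set. Intersecting over $l$ and using $N_*\le N_\sigma\le|G|Q_\sigma$ completes the proof. □

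## References

[1] M. Bianchini, M. Gori, and F. Scarselli, "Processing directed acyclic graphs with recursive neural networks," *IEEE Trans. Neural Networks*, vol. 12, 2001.

[2] D. Yarotsky, "Universal approximations of invariant maps by neural networks," *Constr. Approx.*, vol. 55, 2022.

[3] S. Ravanbakhsh, "Universal equivariant multilayer perceptrons," in *Proc. ICML*, 2020.

[4] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, vol. 5, 1992.

[5] D. Agrawal and J. Ostrowski, "A classification of $G$-invariant shallow neural networks," in *Proc. NeurIPS*, 2022.

[6] V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn, "Identifiable equivariant networks are layerwise equivariant," arXiv:2601.21645, 2026.

[7] M. Pacini, G. Santin, B. Lepri, and S. Trivedi, "On universality classes of equivariant networks," in *Proc. NeurIPS*, 2025.

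[8] M. Zaheer *et al.*, "Deep sets," in *Proc. NeurIPS*, 2017.

[9] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym, "Quantitative approximation rates for group equivariant learning," arXiv:2602.20370, 2026.

[10] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[11] V. Maiorov, R. Meir, and J. Ratsaby, "On the approximation of functional classes equipped with a uniform measure using ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[12] V. N. Konovalov, D. Leviatan, and V. E. Maiorov, "Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions," *J. Approx. Theory*, vol. 152, 2008.

[13] H. N. Mhaskar, "Neural networks for optimal approximation of smooth and analytic functions," *Neural Comput.*, vol. 8, 1996.

[14] V. E. Maiorov and R. Meir, "On the near optimality of the stochastic approximation of smooth functions by neural networks," *Adv. Comput. Math.*, vol. 13, 2000.

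[15] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," in *Proc. COLT*, 2016.

[16] A. Daniely, "Depth separation for neural networks," in *Proc. COLT*, 2017.

[17] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, 1999.

[18] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Berlin: Springer, 1999.

[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Berlin: Springer, 2004.

[20] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, vol. 212, 2008.

[21] B. Sturmfels, "On the number of real roots of a sparse polynomial system," *Fields Inst. Commun.*, vol. 3, 1994.

[22] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.

[23] M. Boij, J. Migliore, R. M. Miró-Roig, and U. Nagel, "Waring and cactus ranks and strong Lefschetz property for annihilators of symmetric forms," arXiv:2009.13002, 2020.

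[24] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" in *Proc. ICLR*, 2019.

[25] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[26] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, 1998.
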